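\documentclass[preprint,11pt]{elsarticle}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\makeatletter
\def\ps@pprintTitle{\let\@oddhead\@empty\let\@evenhead\@empty
\def\@oddfoot{\centerline{\thepage}}\let\@evenfoot\@oddfoot}
\makeatother

\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathcal Z}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}
\title{An Elementary Proof of Cluster Collapse in the Density-Induced Consensus Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
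We give a short, self-contained proof of the theorem of Minakowski and Peszek that separated, densely packed clusters of the first-order density-induced consensus protocol collapse to their centers of mass. Their packing condition, at a scale not exceeding the interaction range, already forces the diameter of a cluster below that range. The cluster therefore interacts all-to-all, and its motion is explicit. The proof covers every absolutely continuous solution when the convex hulls of the clusters are more than one interaction range apart. When the distance equals the range, it covers solutions whose neighbor sets are locally constant forward in time, as in the original argument. An example shows that some restriction is necessary in this borderline case.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

This note revisits the main theorem of Minakowski and Peszek \cite[Theorem 1]{MP}, on which the stopping criterion of their clustering algorithm rests. It contains:
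\begin{itemize}
\item A proof that uses only a maximum principle and a count of disjoint balls.
\item Under the same hypotheses, an exact formula for the collapsing cluster, valid also for a packing scale about twice as large.
\item An example showing that, when the hulls of the clusters are exactly one interaction range apart, the theorem depends on the notion of solution.
\end{itemize}

Fix $\kappa,\delta,m>0$. In the density-induced (DI) protocol, the positions $x_1,\dots,x_N\in\R^d$ of $N$ agents obey
\begin{equation}\label{di}
\dot x_i=\kappa\sum_{k\in\cN_i}(x_k-x_i),
\end{equation}
with the neighbor sets
\begin{equation}\label{nor}
\cN_i(t)=
\begin{cases}
\{k: |x_k(t)-x_i(t)|<\delta\} & \text{if this set has more than $m$ elements},\\
\emptyset & \text{otherwise}.
\end{cases}
\end{equation}

The idea of the proof is as follows. An isolated cluster never leaves its initial convex hull, so separated clusters stay separated. The packing condition of \cite{MP} makes the diameter of this hull smaller than $\delta$. Hence any two agents of the cluster are neighbors at all times, and \eqref{di} reduces to $\dot x_i=\kappa n(x_\A-x_i)$, where $n$ is the size of the cluster and $x_\A$ is its center of mass.

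Section \ref{sec:prev} reviews earlier work. The theorem is stated in Section \ref{sec:dyn} and its counterpart for the algorithm in Section \ref{sec:alg}. Section \ref{sec:math} contains the proofs, and Section \ref{sec:conc} concludes.

\smallskip
{\bf Notation.} Balls $B(x,r)$ are open. A \emph{cluster} is a nonempty set $\A\subset\{1,\dots,N\}$. We write
\[
x_\A=\frac1{\#\A}\sum_{i\in\A}x_i,\qquad
\C_\A=\conv\{x_i:i\in\A\},\qquad
\D_\A=\max_{i,j\in\A}|x_i-x_j|=\operatorname{diam}\C_\A .
\]
References to statements in \cite{MP,MMP} are to the arXiv versions, which are the ones we consulted.

\section{Previous research}\label{sec:prev}

\subsection{Consensus dynamics}

The DI protocol was introduced, in a second-order form, by Minakowski, Mucha and Peszek \cite{MMP}. The first-order system (\ref{di}--\ref{nor}) adds a density threshold to the bounded confidence model of Hegselmann and Krause \cite{HK}, whose continuous-time version was studied by Blondel, Hendrickx and Tsitsiklis \cite{BHT}. The shrinking of the convex hull is a standard property of such models; see \cite[Proposition 6]{CFPR} and \cite[Proposition 1]{MP}. We reprove it as Lemma \ref{hull}. It is also known that two agents exactly at the interaction range can cause non-uniqueness \cite[Section 2.1]{BHT}, \cite{PR}. In one dimension, \cite{BHT} notes that a gap strictly larger than the range decouples the system.

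\subsection{Densely packed clusters}

Rule \eqref{nor} mirrors the core points of DBSCAN \cite{Ester}, and \cite{MP} turns this into a clustering method. The only proof of the collapse theorem known to us is the original one. It bounds the graph diameter of a cluster by a theorem of Erd\H os, Pach, Pollack and Tuza \cite{EPPT}, and deduces a spectral gap from McKay's inequality \cite{Mohar}. It then propagates dense packing in time by combining a velocity bound for short times with exponential decay for long times.

Two of our ingredients are already present in this line of work. The inequality $\D_\A<3r\#\A/m$ occurs in the proof of \cite[Lemma 2]{MP}. Our direct proof of it, in Lemma \ref{diam}, is a Euclidean version of the classical count of disjoint neighborhoods behind the bound of \cite{EPPT}. Moreover, \cite[Remark 4]{MMP} points out that the second-order model becomes a linear all-to-all system when more than $m$ agents are all within range of each other. What we add is that the hypothesis of \cite[Theorem 1]{MP} always puts the cluster in this regime. The spectral gap, the velocity bound and the propagation of dense packing then become unnecessary.

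\section{Emergent dynamics of the DI protocol}\label{sec:dyn}

By a \emph{solution} we mean a locally absolutely continuous curve on $[t_0,\infty)$ that satisfies \eqref{di} almost everywhere. This includes smooth and piecewise smooth solutions. Agents $i$ and $j$ are \emph{linked} if $i\in\cN_j$ or $j\in\cN_i$. A cluster is \emph{connected} if its links form a connected graph, and \emph{isolated} if none of its agents is linked to an agent outside it.

\begin{defi}[\cite{MMP,MP}]\label{packed}
A cluster $\A$ is \emph{$r$-densely packed} at a given time if $\bigcup_{i\in\A}B(x_i,r/2)$ is connected and, for every $i\in\A$, more than $m$ agents lie in $B(x_i,r)$.
\end{defi}

The separation hypothesis of \cite{MP} for clusters $\A_1,\dots,\A_K$ is
\begin{equation}\label{sep}
\conv\Big(\bigcup_{i\in\A_k}B(x_i,\delta/2)\Big)\cap\conv\Big(\bigcup_{i\in\A_l}B(x_i,\delta/2)\Big)=\emptyset\qquad\text{for }k\ne l.
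\end{equation}
The first set equals $\C_{\A_k}+B(0,\delta/2)$, and likewise the second. Thus \eqref{sep} says precisely that $\dist(\C_{\A_k},\C_{\A_l})\ge\delta$. In particular, the clusters of a partition satisfying \eqref{sep} are isolated.

\begin{theo}\label{main}
Consider a solution of {\rm(\ref{di}--\ref{nor})} and a partition of the agents into clusters $\A_1,\dots,\A_K$ that satisfies \eqref{sep} at time $t_0$. Assume at least one of the following:
\begin{itemize}
\item[\rm(a)] $\dist(\C_{\A_k}(t_0),\C_{\A_l}(t_0))>\delta$ for all $k\neq l$;
\item[\rm(b)] whenever two agents of different clusters are exactly $\delta$ apart at a time $s\ge t_0$, the neighbor sets are constant on some interval $[s,s+\varepsilon)$.
\end{itemize}
Then \eqref{sep} holds and the clusters are isolated for all $t\ge t_0$.

Moreover, let $\A$ be one of these clusters and let $n=\#\A$. Suppose that $\A$ is $r$-densely packed at $t_0$, where $r\le\delta$ and
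\begin{equation}\label{cond}
\frac r\delta\,\Z^{r/\delta}\le\frac m{6n}\,\Z,\qquad \Z:=e^{2m/(3n^3)},
\end{equation}
or, more generally, $r\le\delta$ and
\begin{equation}\label{weak}
r\le\frac{\delta m}{3n}.
\end{equation}
Then $\A$ is $\delta$-densely packed for all $t\ge t_0$, its center of mass is constant, and
\begin{equation}\label{formula}
x_i(t)=x_\A+e^{-\kappa n(t-t_0)}\big(x_i(t_0)-x_\A\big),\qquad i\in\A,\ t\ge t_0.
\end{equation}
In particular, every agent of $\A$ converges to $x_\A$.
\end{theo}

With condition \eqref{cond}, this is \cite[Theorem 1]{MP}, supplemented by \eqref{formula}. For comparison, the decay rate in the original proof is $4\kappa m/(3n^2)$. Our statement spells out two conventions that the original statement leaves to its lemmas. The next two remarks show that neither can simply be dropped.

\begin{remark}[The notion of solution]\label{rem:sol}
Lemma 1 of \cite{MP} concerns solutions whose coefficients are constant on an interval $[t_0,t_1)$, and it is applied there locally at every time. All such solutions satisfy (b). Under (a), nothing is required of the solution.

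Smoothness alone is not enough when two hulls are exactly $\delta$ apart. Take $d=\kappa=\delta=1$, $m=4$ and $t_0=0$, and place six agents at $-1,\,b,\,b,\,a,\,a,\,1$, where
\[
a(t)=\tfrac15-\tfrac14e^{-t}+\tfrac1{20}e^{-5t},\qquad
b(t)=-\tfrac15-\tfrac14e^{-t}-\tfrac1{20}e^{-5t}.
\]
These functions satisfy
\[
\dot a=(1-a)+2(b-a),\qquad \dot b=(-1-b)+2(a-b).
\]
For $t>0$ we have $0<a<\frac15$ and $-\frac12<b<-\frac15$. The unit balls around $a$ and $b$ thus contain five agents each and those around $\pm1$ contain three, so \eqref{di} holds. At $t=0$ we have $a=0$ and $b=-\frac12$. The only difference is that the ball around $a$ now contains four agents, and \eqref{di} still holds because $\dot a(0)=0$.

This solution is analytic and satisfies \eqref{di} at every time. Initially the first five agents and the sixth one form two isolated connected clusters with hulls $[-1,0]$ and $\{1\}$, so \eqref{sep} holds. Nevertheless, the two clusters are linked for all $t>0$.
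\end{remark}

\begin{remark}[The bound $r\le\delta$]\label{rem:r}
This bound is assumed in \cite[Lemma 1]{MP}. If $n>m$, it follows from \eqref{cond}, by \eqref{const} below. An isolated connected cluster with $n\ge2$ contains a nonempty neighbor set, so it has $n>m$. Thus, among the isolated connected clusters considered in \cite{MP}, the bound excludes only a single agent with no neighbors. Such an agent is not $\delta$-densely packed even at $t_0$. It can, however, meet Definition \ref{packed} and \eqref{cond} by counting agents of other clusters, for example with $m=7$ and $r$ slightly above $\delta$.
\end{remark}

\section{Algorithm}\label{sec:alg}

The algorithm of \cite{MP} replaces \eqref{di} with the Euler scheme
\begin{equation}\label{euler}
x_i^{p+1}=x_i^p+h_p\sum_{k\in\cN_i(p)}(x_k^p-x_i^p),\qquad
h_p=\frac1{\max\{m,\#\cN_1(p),\dots,\#\cN_N(p)\}}.
\end{equation}
The same argument applies to the scheme itself, and here neither (a) nor (b) is needed.

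\begin{prop}\label{disc}
If a partition satisfies \eqref{sep} at some step of \eqref{euler}, then it does so at all later steps. If, at that step, one of its clusters $\A$ has $\#\A>m$ and $\D_\A<\delta$, then the agents of $\A$ converge to the center of mass that $\A$ has at that step.
\end{prop}

By Step 2 of the proof of Theorem \ref{main}, every cluster satisfying the packing hypothesis of that theorem has $\#\A>m$ and $\D_\A<\delta$. These two inequalities, together with \eqref{sep}, can therefore serve as the stopping test.

\section{Mathematical proofs}\label{sec:math}

We need two lemmas. The first is a maximum principle.

\begin{lem}\label{hull}
Let $t_0\le T<\infty$. If a cluster $\A$ is isolated throughout $[t_0,T)$, then $\C_\A(T)\subset\C_\A(t_0)$.
\end{lem}

\begin{proof}
Fix $v\in\R^d$ and let $M$ be the maximum of $v\cdot x_i(t)$ over $i\in\A$ and $t\in[t_0,T]$. For $i\in\A$, the function $u_i=M-v\cdot x_i$ is nonnegative on $[t_0,T]$. Since $\cN_i\subset\A$, almost everywhere on this interval we have
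\[
\dot u_i=\kappa\sum_{k\in\cN_i}(u_k-u_i)\ge-\kappa Nu_i .
\]
Hence $e^{\kappa Nt}u_i(t)$ is nonnegative and nondecreasing. By the choice of $M$, some $u_i$ vanishes somewhere in $[t_0,T]$, and so it vanishes at $t_0$. Thus $M=\max_{i\in\A}v\cdot x_i(t_0)$. As $v$ is arbitrary, every closed half-space containing $\C_\A(t_0)$ contains $\C_\A(T)$, which proves the claim.
\end{proof}

The second lemma concerns a single instant of time.

\begin{lem}\label{diam}
If a cluster $\A$ of $n$ agents is isolated and $r$-densely packed with $r\le\delta$, then $n>m$ and $\D_\A<3rn/m$.
\end{lem}

\begin{proof}
For $k\in\A$, the ball $B(x_k,r)$ contains more than $m$ agents. They lie in $\cN_k$, because $r\le\delta$, and hence in $\A$. In particular, $n>m$.

Choose $i,j\in\A$ with $|x_i-x_j|=\D_\A$. The set $\bigcup_{k\in\A}B(x_k,r/2)$ is connected and contains $x_i$ and $x_j$. For each integer $q$ with $0\le q\le\D_\A/(3r)$, it therefore contains a point $y_q$ with $|y_q-x_i|=3rq$. The ball $B(y_q,3r/2)$ includes some $B(x_k,r)$ with $k\in\A$, so it contains more than $m$ agents of $\A$. The balls $B(y_q,3r/2)$ are pairwise disjoint, since their centers are at least $3r$ apart, and there are more than $\D_\A/(3r)$ of them. Hence $n>m\D_\A/(3r)$.
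\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the clusters stay separated.}
Let $T\in[t_0,\infty]$ be maximal such that all the clusters are isolated throughout $[t_0,T)$, and suppose that $T<\infty$. By Lemma \ref{hull}, each cluster lies in its initial hull at time $T$. Agents of different clusters are then at least $\delta$ apart, so the clusters are isolated at $T$. If all these distances exceed $\delta$, as they must under (a), then by continuity they do so slightly beyond $T$. Otherwise (b) holds, and the neighbor sets are unchanged slightly beyond $T$. Either case contradicts the maximality of $T$. Hence $T=\infty$, and Lemma \ref{hull} gives
\begin{equation}\label{nested}
\C_{\A_k}(t)\subset\C_{\A_k}(t_0)\qquad\text{for all $k$ and all $t\ge t_0$}.
\end{equation}
In particular, \eqref{sep} persists.

\emph{Step 2: the diameter is smaller than $\delta$.}
By Lemma \ref{diam} we have $n>m$, so $1<\Z<e^{2/3}<2$. Consequently \eqref{cond} implies \eqref{weak}:
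\begin{equation}\label{const}
\frac r\delta\le\frac r\delta\,\Z^{r/\delta}\le\frac m{6n}\,\Z<\frac m{3n}.
\end{equation}
Lemma \ref{diam} and \eqref{weak} now give $\D_\A(t_0)<3rn/m\le\delta$.

\emph{Step 3: the motion is explicit.}
By \eqref{nested}, $\D_\A(t)<\delta$ for all $t\ge t_0$. For $i\in\A$, the balls $B(x_i,\delta/2)$ therefore intersect pairwise, and each $B(x_i,\delta)$ contains all $n>m$ agents of $\A$. So $\A$ is $\delta$-densely packed. Since it is also isolated, $\cN_i(t)=\A$ for $i\in\A$, and \eqref{di} reads
\[
\dot x_i=\kappa n(x_\A-x_i),\qquad i\in\A.
\]
Summing over $i\in\A$ shows that $x_\A$ is constant, and \eqref{formula} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{disc}]
Since $h_p\#\cN_i(p)\le1$, the point $x_i^{p+1}$ is a convex combination of $x_i^p$ and the positions of its neighbors. Under \eqref{sep} these neighbors belong to the cluster of $i$. By induction, the hulls are nested and \eqref{sep} persists.

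If $n=\#\A>m$ and $\D_\A<\delta$, it follows as in Step 3 that $\cN_i(p)=\A$ for $i\in\A$ from that step on. Then $x_\A$ is constant and
\[
x_i^{p+1}-x_\A=(1-nh_p)(x_i^p-x_\A).
\]
Since $n\le1/h_p\le N$, the factor $1-nh_p$ lies in $[0,1-n/N]$, which gives convergence.
\end{proof}

\section{Conclusions and Outlook}\label{sec:conc}

The packing condition of \cite{MP} certifies that a cluster already has diameter smaller than the interaction range. As long as such a cluster stays isolated, it contracts to its center of mass by a homothety, at rate $\kappa\#\A$. A stopping test that also applies to clusters wider than $\delta$ would need a packing condition beyond \eqref{weak}. We do not address that question here.

\end{document}
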